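# Natural $f$-Differential Privacy Filters: Classification and Sharp Rates of Failure

Claude

*Autonomous unpublished manuscript*

## Abstract

The natural $f$-DP filter halts a fully adaptive composition before the tensor product of the declared trade-off functions falls below a budget. Earlier work ties its validity to the total ordering of all tensor products of the admissible guarantees. That condition does not identify the valid families, and it does not measure the failure of the others. We address both questions.

We first give an exact criterion for validity at each fixed horizon $T$, with no regularity assumptions. We then prove a dichotomy. Apart from a degenerate case, either all admissible guarantees have proportional Rényi curves, or the filter overstates an adversary's testing errors by a factor $e^{\Omega(T)}$. When arbitrarily small queries are allowed, the valid nondegenerate families are exactly the subsets of one-parameter semigroups of trade-off functions.

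We also determine two rates of failure. For any two distinct subsampled Gaussian mechanisms with sampling rates below one, and for a general class of pairs, the worst-case inflation of $\delta$ is $\Theta(T)$. For unrestricted mechanisms, a $T$-step interaction with budget $f_B$ need not even be $f_B^{\otimes(T-1)}$-DP, so the exponent in the trivial guarantee $f_B^{\otimes T}$ is optimal.

## 1 Introduction

Composition theorems bound the differential privacy (DP) loss of a long computation in terms of its steps. In fully adaptive composition, the analyst chooses the privacy parameters of each step after seeing the earlier outputs. A privacy filter (Rogers et al., 2016) is a stopping rule that keeps such an interaction within a fixed budget.

For Rényi DP (Feldman and Zrnic, 2021) and Gaussian DP (Smith and Thakurta, 2022; Koskela et al., 2023), applying the ordinary composition theorem along the realized path gives a valid filter. The same recipe for $f$-DP (Dong et al., 2022) is called the natural filter. Tran et al. (2026) and Regehr et al. (2026) showed that it is invalid in general. Under suitable hypotheses, it is valid exactly when the tensor products of the admissible guarantees form a Blackwell chain. This leaves the following question:

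*Which families of mechanisms admit a valid natural filter, and by how much does it fail on the others?*

**Classification of valid families.** The deciding object is the curve of Rényi divergences of orders in $(0,1)$, which exists without moment assumptions. If two guarantees have non-proportional curves and one of them is nondegenerate, a single adaptive choice improves the adversary's error exponent beyond the budget. If all curves are proportional, adaptivity leaves the exponent unchanged. With arbitrarily small queries, proportionality is equivalent to exact validity, and the filter reduces to adding up one number per step.

**Sharp rates of failure.** One might hope to repair the filter by allowing a constant factor in $\delta$, or a constant number of copies of the budget. Neither works. The factor in $\delta$ grows linearly with the horizon even for two fixed standard mechanisms. In general, $T$ steps require all $T$ copies of the budget.

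**Contributions.**

1. We characterize validity at every fixed horizon without regularity assumptions. The criterion is strictly weaker than the Blackwell chain condition. (Theorem 3.1, Example E.1)
2. We prove a dichotomy between proportional Rényi curves and exponential failure, and we classify the valid families that contain arbitrarily small queries. (Theorem 3.2, Corollary 3.3)
3. We determine the worst-case inflation of $\delta$ for two mechanisms up to a constant factor. (Theorem 4.1, Corollary 4.2)
4. We determine the smallest tensor power of the budget that the filter guarantees. (Theorem 4.3)

**Related work.** Tran et al. (2026) prove that a Blackwell chain condition suffices at a fixed horizon. Their converse assumes a guarantee that is differentiable and nonlinear on an interval, together with a transversal crossing. They also give a counterexample for particular subsampled Gaussian parameters. Regehr et al. (2026) prove the equivalence for unbounded horizons, assuming only that no guarantee other than the identity is degenerate. They derive a Bellman equation for filters, and for symmetric queries they bound the failure by polylogarithmic factors in both $\varepsilon$ and $\delta$. Theorem 3.1 refines the two-branch attack and the backward induction of these two papers. Our quantitative results keep $\varepsilon$ unchanged, so they are compatible with the upper bound of Regehr et al.

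Mu et al. (2021) relate Rényi divergences to Blackwell dominance of non-adaptive tensor powers. The semigroups in our classification consist of infinitely divisible experiments (Janssen et al., 1985), which Pandey et al. (2025) study as limits of $f$-DP compositions. Our proofs use exponential tilting (Chernoff, 1952; Bahadur and Ranga Rao, 1960), a drift argument in the style of Hajek (1982), and a count of distinguishable tilts familiar from universal coding (Shtarkov, 1987).

## 2 Background

**Differential Privacy.** Fix an ordered pair of neighbouring datasets. A mechanism then gives distributions $P,Q$ with densities $p,q$. The trade-off function $f=T[P,Q]$ maps a false positive rate to the smallest false negative rate for testing $P$ against $Q$. The mechanism is $g$-DP if $f\ge g$. As in Tran et al. (2026), guarantees need not be symmetric. The tensor product $f\otimes g$ is the trade-off function of the product pair, and $\mathrm{Id}(\alpha)=1-\alpha$.

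Let $L=\ln(p/q)$ be the privacy loss, and let $\nu_f$ be its law under $P$, restricted to $\mathbb R$. For $\varepsilon\in\mathbb R$, the *weighted error* and the *privacy profile* are

$$
m_f(\varepsilon)=\min_\alpha\{\alpha+e^\varepsilon f(\alpha)\}=\int\min(p,e^\varepsilon q)=\int\min(1,e^{\varepsilon-\ell})\,\nu_f(d\ell),
\qquad \delta_f=1-m_f .
$$

We use the following standard facts (Dong et al., 2022; Zhu et al., 2022).

- $f\ge g$ if and only if $m_f\ge m_g$. Tensor products preserve this order.
- A pointwise infimum of functions $m_f$ is again of this form.
- If a first step is $f$-DP and every adaptively chosen continuation is $g$-DP, the composition is $f\otimes g$-DP.

A *Blackwell chain* is a totally ordered set of trade-off functions.

**Rényi Curves.** For $f\not\equiv0$ and $s\in(0,1)$, put

$$
\psi_f(s)=-\ln\int p^sq^{1-s}=-\ln\int e^{-(1-s)\ell}\,\nu_f(d\ell)=(1-s)D_s(P\,\|\,Q).
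$$

This function is finite, analytic, concave and additive under $\otimes$. It is strictly positive unless $f=\mathrm{Id}$. By uniqueness of Laplace transforms, it determines $\nu_f$ and hence $f$. Since $\min(a,b)\le a^sb^{1-s}$,

$$
m_f(\varepsilon)\le \exp\{(1-s)\varepsilon-\psi_f(s)\}. \tag{1}
$$

Following Regehr et al. (2026), we call $f$ *degenerate* if $\nu_f$ is supported on one point. For nondegenerate $f$ we have $\psi_f''<0$ everywhere.

**Fully Adaptive Composition.** Let $\mathcal F$ be a family of trade-off functions. We exclude the vacuous guarantee $f\equiv0$ throughout. Write $\mathcal F_k$ for the set of tensor products of at most $k$ members, including the empty product $\mathrm{Id}$.

At each step of an *interaction* $\mathcal M$, the analyst either stops or selects a mechanism together with a guarantee $f_t\in\mathcal F$ that it satisfies. The selection is a measurable function of the earlier outputs. Randomized analysts reduce to this case by conditioning on their coins. We write $m_{\mathcal M}$ and $\delta_{\mathcal M}$ for the functions associated with the whole transcript.

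A *path* is a possible sequence of declared guarantees. We say that $\mathcal M$ *passes* a budget $f_B$ if $f_1\otimes\cdots\otimes f_t\ge f_B$ on every path. These are exactly the interactions that the natural filter lets through. We abbreviate $m_{f_B},\delta_{f_B}$ to $m_B,\delta_B$.

**Definition 2.1.** The natural filter is *valid for $\mathcal F$ at horizon $T$* if, for every budget $f_B$, every interaction of at most $T$ steps that passes $f_B$ is $f_B$-DP.

If the first step has trade-off function exactly $f$, and the continuation $\mathcal M_\ell$ is chosen according to its loss $\ell$, Fubini's theorem gives

$$
m_{\mathcal M}(\varepsilon)=\int m_{\mathcal M_\ell}(\varepsilon-\ell)\,\nu_f(d\ell). \tag{2}
$$

If the first step is merely $f$-DP, and every continuation satisfies $m\ge u$ pointwise, the standard facts above give

$$
m_{\mathcal M}(\varepsilon)\ge\int u(\varepsilon-\ell)\,\nu_f(d\ell). \tag{3}
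$$

## 3 Validity of the Natural $f$-DP Filter

**Fixed-Horizon Characterization.** By (2), an analyst can exploit a crossing of two profiles only if one step can place the loss on either side of it. The relevant distances form the set

$$
D(\mathcal F)=\{\ell-\ell' : \ell,\ell'\in\operatorname{supp}\nu_f,\ f\in\mathcal F\}.
$$

**Theorem 3.1.** *The natural filter is valid for $\mathcal F$ at horizon $T$ if and only if*

$$
(\delta_g-\delta_h)(\varepsilon)\cdot(\delta_g-\delta_h)(\varepsilon+d)\ge0
\quad\text{for all } g,h\in\mathcal F_{T-1},\ \varepsilon\in\mathbb R,\ d\in D(\mathcal F). \tag{4}
$$

The proof is in Appendix A. If $D(\mathcal F)$ is dense in $\mathbb R$, continuity turns (4) into the statement that $\mathcal F_{T-1}$ is a Blackwell chain. This covers every family containing a subsampled Gaussian, with no condition on slopes at crossings. If all members are degenerate, then $D(\mathcal F)=\{0\}$ and the filter is always valid.

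The chain condition is not necessary at a fixed horizon, even for nondegenerate families. Example E.1 gives three such mechanisms for which the filter is valid at horizon $3$ although $\mathcal F_2$ is not a chain.

**Collinearity and Exponential Failure.** For long horizons we can replace conditions on products by a condition on the members themselves. Call $\mathcal F$ *collinear* if all the curves $\psi_g$, $g\in\mathcal F$, are multiples of one curve. We measure failure by

$$
\Gamma_T(\mathcal F)=\sup\frac{m_B(\varepsilon)}{m_{\mathcal M}(\varepsilon)},
$$

where the supremum is over $\varepsilon$, budgets $f_B$, and interactions of at most $T$ steps that pass $f_B$. Validity means $\Gamma_T=1$. A ratio $K$ means that some test has error rates $(\alpha,\beta)$ for which even $(K\alpha,K\beta)$ lies on or below the budget curve.

**Theorem 3.2 (Dichotomy).** *Let $\mathcal F$ contain a nondegenerate member.*

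1. *If $\mathcal F$ is not collinear, there is $c>0$ such that $\Gamma_T(\mathcal F)\ge e^{cT}$ for all large $T$. Two members of $\mathcal F$ and one adaptive binary choice suffice.*
2. *Suppose that $\sup_{g\in\mathcal F}\psi_g(1/2)<\infty$, as holds for every finite family. Then $\Gamma_T(\mathcal F)=e^{O(T)}$. If $\mathcal F$ is also collinear, then $\Gamma_T(\mathcal F)=e^{o(T)}$.*

The attack uses two branches with a common prefix. We tune them to have the same error exponent, attained at different Rényi orders. Choosing the branch after seeing the prefix then gains the gap in Jensen's inequality for the strictly concave curve of the prefix. The proof is in Appendix B.

**Corollary 3.3 (Classification).** *Suppose that $\mathcal F$ contains a nondegenerate member and that $\inf\{\psi_g(1/2):g\in\mathcal F,\ g\ne\mathrm{Id}\}=0$. The following are equivalent.*

1. *The natural filter is valid at every horizon.*
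2. *$\mathcal F$ is collinear.*
3. *$\mathcal F\subset\{e_c\}_{c\ge0}$ for trade-off functions satisfying $e_a\otimes e_b=e_{a+b}$.*

*If, in addition, $D(\mathcal F)$ is dense and $\{0\}\cup\{\psi_g(1/2):g\in\mathcal F\}$ is an interval, these conditions are equivalent to validity at horizon $3$.*

In this setting, every valid natural filter is a threshold rule for a sum $\sum_tc_t$. Gaussian DP is one example, and $e_c=T[\mathrm{Poi}(c\lambda),\mathrm{Poi}(c\lambda')]$ with fixed $\lambda,\lambda'$ is another. The assumption of arbitrarily small members cannot be dropped (Example E.2).

Theorem 3.2 also handles the families excluded by Regehr et al. (2026). A degenerate member other than $\mathrm{Id}$ has a nonzero affine curve. Combining it with any nondegenerate member therefore makes the filter fail exponentially.

## 4 Sharp Rates of Failure

**Inflation of $\delta$.** Theorem 3.2 concerns tests for which both errors are small. We next consider small $\delta$, where privacy guarantees are usually reported.

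**Theorem 4.1.** *Let $\mathcal F=\{f,g\}$ be non-collinear, with $f$ nondegenerate. Suppose that both members have a finite Rényi divergence of some order greater than $1$.*

1. *Every interaction of at most $T$ steps that passes $f_B$ satisfies $\delta_{\mathcal M}\le(T+1)\,\delta_B$.*
2. *There is $c>0$ such that, for all large $T$, some such interaction, budget and $\varepsilon>0$ satisfy $\delta_{\mathcal M}(\varepsilon)\ge cT\,\delta_B(\varepsilon)>0$.*

The lower bound (Appendix C) is a product of two gains of order $\sqrt T$. The analyst first uses the early outputs to select one of about $\sqrt T$ exponential tilts. The analyst then alternates between $f$ and $g$ to steer the loss to within $O(1)$ of $\varepsilon$. A fixed path instead spreads the loss over a window of width $\sqrt T$.

**Corollary 4.2.** *We have $\Gamma_T=e^{\Theta(T)}$, and the worst-case inflation of $\delta$ is $\Theta(T)$, for any two distinct nontrivial mechanisms from any one of the following classes:*

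1. *binary randomized responses;*
2. *Laplace mechanisms;*
3. *subsampled Gaussian pairs $\big((1-\rho)\mathcal N(0,1)+\rho\mathcal N(\mu,1),\ \mathcal N(0,1)\big)$, unless both have $\rho=1$.*

The horizon $3$ in Corollary 3.3 is therefore optimal. The randomized responses form a chain, so their filter is valid at horizon $2$, but they are not collinear.

**Tensor Powers of the Budget.** Each step admitted by the filter is $f_B$-DP on its own. Hence a $T$-step interaction is $f_B^{\otimes T}$-DP, and this would remain true if the filter checked each step in isolation. Checking the whole product does not lower the exponent at all.

**Theorem 4.3.**

1. *For all $T\ge2$, $K\ge1$ and $\varepsilon_0>0$, there are a symmetric $\varepsilon_0$-DP budget $f_B$, and an interaction of at most $T$ symmetric finite-output mechanisms that passes it, such that*
$$
\delta_{\mathcal M}(\varepsilon)>K\,\delta_{f_B^{\otimes(T-1)}}(\varepsilon)\quad\text{for some }\varepsilon>0 .
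$$
2. *There is a single symmetric budget $f_B$ such that, for every $T\ge2$, some interaction of at most $T$ steps passes $f_B$ and is not $f_B^{\otimes(T-1)}$-DP.*

The case $T=2$ already gives the invalidity of the natural filter. In the construction (Appendix D), each pair of steps shares a label from a set of size $n$. The earlier step draws the label and the later step cancels its contribution to the loss, so all labelings reach the same total. To reach that total with $T-1$ copies of the budget, two steps must be merged, which loses one label and hence a factor $n$.

## 5 Discussion and Conclusions

Outside the degenerate case, a valid natural filter requires all admissible mechanisms to share one Rényi curve up to scale. With arbitrarily small queries this is also sufficient, and the filter is then a scalar accountant. For non-collinear families, the error grows without bound as the horizon increases.

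These are worst-case statements. The attacks in Theorems 3.2 and 4.1 use budgets that grow with $T$, and those in Theorem 4.3 use very small $\delta$. For asymmetric families, the results concern the directional guarantee that the filter tracks. For symmetric families, all the budgets we construct are symmetric. We have not determined the size of the failure at typical DP-SGD parameters, or the exact growth of $\Gamma_T$ for collinear families with an invalid filter.

## Appendix A. Proof of the Fixed-Horizon Characterization

**Necessity.** Suppose that (4) fails for $g,h,\varepsilon$ and $d=\ell-\ell'$, where $\ell,\ell'\in\operatorname{supp}\nu_f$. Put $\varepsilon_0=\varepsilon+\ell$. The continuous function $x\mapsto(m_g-m_h)(\varepsilon_0-x)$ has opposite signs at $\ell$ and $\ell'$. It therefore takes each sign on a set of positive $\nu_f$-measure.

Run a mechanism with trade-off function $f$ and observe its loss $x$. Continue with the factors of $g$ or of $h$, whichever has the smaller value of $m(\varepsilon_0-x)$; choose $g$ if $x=\infty$. This interaction passes the budget $m_B=\min(m_{f\otimes g},m_{f\otimes h})$. By (2),

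$$
m_{\mathcal M}(\varepsilon_0)=\int\min(m_g,m_h)(\varepsilon_0-x)\,\nu_f(dx)<m_B(\varepsilon_0).
$$

**Sufficiency.** Assume (4). For $f\in\mathcal F$ and nonempty $\mathcal G\subset\mathcal F_{T-1}$, we claim that

$$
\int\inf_{g\in\mathcal G}m_g(\varepsilon-\ell)\,\nu_f(d\ell)=\inf_{g\in\mathcal G}m_{f\otimes g}(\varepsilon). \tag{5}
$$

All $m_g$ are $1$-Lipschitz. Hence a countable subfamily with the same infimum at rational points has the same infimum everywhere. By (4), the functions $\ell\mapsto m_g(\varepsilon-\ell)$ are totally ordered on $\operatorname{supp}\nu_f$. On that set, each running minimum of the countable subfamily therefore coincides with a single member. Dominated convergence gives "$\ge$" in (5), and "$\le$" is immediate.

We now show by induction on $k\le T$ that every interaction of at most $k$ steps satisfies

$$
m_{\mathcal M}\ge\inf_{\text{paths}}m_{f_1\otimes\cdots\otimes f_t}.
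$$

This is clear for the empty interaction. Otherwise, let $f$ be the first guarantee, and let $\mathcal G$ contain the products along the paths of all continuations. By induction, every continuation satisfies $m\ge\inf_{\mathcal G}m_g$. Apply (3) and (5). If $\mathcal M$ passes $f_B$, the resulting infimum is at least $m_B$. ∎

## Appendix B. Proofs for the Dichotomy and the Classification

### B.1 A Lower Bound on the Weighted Error

**Lemma B.1.** *Let $\psi$ be a Rényi curve, and suppose that $\psi_g=c_g\psi$ with $c_g\ge0$ for all $g\in\mathcal F$. Let $\mathcal M$ have boundedly many steps, with $\sum_tc_{f_t}\le w$ on every path. Fix $s\in(0,1)$, and put $x=\varepsilon+w\psi'(s)$ and $v=-\psi''(s)$. Then*

$$
-\ln m_{\mathcal M}(\varepsilon)\le w\psi(s)-(1-s)\varepsilon+\max\{(1-s)x,\,-sx\}+\tfrac12\sqrt{wv}.
$$

*Proof.* Evaluate $\psi$ and $\psi'$ at $s$ throughout. We prove, by induction on the number of steps, the stronger bound

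$$
-\ln m_{\mathcal M}(\varepsilon)\le U(w,\varepsilon):=w\psi-(1-s)\varepsilon+(\tfrac12-s)x+\tfrac12\sqrt{x^2+wv}.
$$

Dropping $wv$ gives

$$
U\ge\max\{w(\psi+(1-s)\psi'),\ w(\psi-s\psi')-\varepsilon\}.
$$

A tangent to a nonnegative concave function on $(0,1)$ is nonnegative at $0$ and $1$. Thus $U\ge\max(0,-\varepsilon)=-\ln m_{\mathrm{Id}}(\varepsilon)$, which handles the empty interaction.

Suppose the first guarantee is $g$, and put $c=c_g$. Under the probability measure $R(d\ell)=e^{c\psi-(1-s)\ell}\nu_g(d\ell)$, the variable $\xi=\ell+c\psi'$ has mean $0$ and variance $cv$. By (3) and induction,

$$
\begin{aligned}
m_{\mathcal M}(\varepsilon)&\ge\int e^{-U(w-c,\,\varepsilon-\ell)}\nu_g(d\ell)\\
&=e^{-w\psi+(1-s)\varepsilon}\,\mathbb E_R\exp\Big\{-(\tfrac12-s)(x-\xi)-\tfrac12\sqrt{(x-\xi)^2+(w-c)v}\Big\}.
\end{aligned}
$$

Jensen's inequality, applied to the exponential and then to the square root, bounds this below by $e^{-U(w,\varepsilon)}$. ∎

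### B.2 Non-Collinearity Implies Exponential Failure

Choose a nondegenerate $f\in\mathcal F$ and a $g\in\mathcal F$ for which $\psi_g/\psi_f$ is not constant. This ratio is positive and has a nonzero derivative on some interval. Pick $s_0$ in that interval where the ratio equals $a/b$, with $a,b$ positive integers. Put $g_1=f^{\otimes a}$ and $g_2=g^{\otimes b}$. Their curves $\phi_1,\phi_2$ satisfy

$$
\phi_1(s_0)=\phi_2(s_0),\qquad \phi_1'(s_0)\ne\phi_2'(s_0).
$$

**Step 1: Equal exponents at different orders.** For a positive integer $N$, let $h_i=f^{\otimes N}\otimes g_i$, with curve $\Psi_i=N\psi_f+\phi_i$. The numbers $\theta_i=-\Psi_i'(s_0)$ are distinct. Fix a compact interval $J\subset(0,1)$ with $s_0$ in its interior. For $\theta$ between $\theta_1$ and $\theta_2$, and $s\in J$,

$$
\Psi_i'(s)+\theta=N\big(\psi_f'(s)-\psi_f'(s_0)\big)+O(1),
$$

uniformly in $N$. Fix $N$ so large that this function changes sign on $J$ for both $i$ and all such $\theta$. Its unique zero $s_i$ attains

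$$
E_i(\theta)=\max_{s\in J}\{\Psi_i(s)-(1-s)\theta\}.
$$

Since $\Psi_1(s_0)=\Psi_2(s_0)$, we have $E_1(\theta_1)\le E_2(\theta_1)$ and $E_2(\theta_2)\le E_1(\theta_2)$. By continuity, some $\theta$ between $\theta_1$ and $\theta_2$ has $E_1(\theta)=E_2(\theta)=:E$. Fix this $\theta$. The sign of $s_i-s_0$ is that of $\theta-\theta_i$, so $s_1\ne s_2$.

**Step 2: The budget.** Put $\varepsilon=n\theta$ and $m_B=\min_i m_{h_i^{\otimes n}}$. Apply Lemma B.1 to the family $\{h_i\}$ with $w=n$ and $s=s_i$. Then $x=0$, so

$$
m_B(\varepsilon)\ge e^{-nE-O(\sqrt n)}.
$$

**Step 3: The attack.** Run $nN$ copies of $f$ and observe their total loss $\ell$. Continue with the factors of $g_i^{\otimes n}$, for the $i$ that minimizes $(1-s_i)(\varepsilon-\ell)-n\phi_i(s_i)$; take $i=1$ if $\ell=\infty$. This interaction passes $f_B$.

Put $\bar s=(s_1+s_2)/2$. Use (1) and (2), and bound the minimum of the two exponents by their average:

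$$
m_{\mathcal M}(\varepsilon)\le\int\exp\Big\{(1-\bar s)(\varepsilon-\ell)-\tfrac n2\big(\phi_1(s_1)+\phi_2(s_2)\big)\Big\}\,\nu_{f^{\otimes nN}}(d\ell)=e^{-nE-n\kappa},
$$

where strict concavity gives

$$
\kappa=N\Big[\psi_f(\bar s)-\tfrac12\psi_f(s_1)-\tfrac12\psi_f(s_2)\Big]>0 .
$$

Taking $n=\lfloor T/(N+\max(a,b))\rfloor$ proves Theorem 3.2(1). ∎

### B.3 Upper Bounds on the Failure

By Cauchy–Schwarz, $m_g(0)\ge\frac12e^{-2\psi_g(1/2)}\ge a$ for some $a\in(0,1)$ and all $g\in\mathcal F$. Also,

$$
\min(1,e^{\varepsilon-\ell})\ge\min(1,e^\varepsilon)\min(1,e^{-\ell}).
$$

Induction with (3) gives $m_{\mathcal M}(\varepsilon)\ge a^T\min(1,e^\varepsilon)\ge a^Tm_B(\varepsilon)$. Hence $\Gamma_T\le a^{-T}$.

Now let $\psi_g=c_g\psi$ for all $g\in\mathcal F$, and let $\mathcal M$ pass $f_B$. Let $w=O(T)$ be the supremum of $\sum_tc_{f_t}$ over its paths. Applying (1) to the paths gives

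$$
-\ln m_B(\varepsilon)\ge w\psi(s)-(1-s)\varepsilon\qquad\text{for all }s\in(0,1). \tag{6}
$$

The limits $\psi(0+)$ and $\psi(1-)$ are finite, because $\psi$ is nonnegative and concave. Fix $\eta\in(0,1/2)$ and put $x(s)=\varepsilon+w\psi'(s)$. One of three cases occurs. In each, we omit the term $O_\eta(\sqrt w)$ from Lemma B.1.

- **$x(s)=0$ for some $s\in[\eta,1-\eta]$.** At this $s$, the bound of the lemma equals the right side of (6).
- **$x(1-\eta)>0$.** The lemma at $s=1-\eta$ gives a bound of at most $w[\psi(1-\eta)+\eta\psi'(1/2)]$. Letting $s\to1$ in (6) gives $w\psi(1-)$.
- **$x(\eta)<0$.** The lemma at $s=\eta$ gives a bound of at most $w[\psi(\eta)-\eta\psi'(1/2)]-\varepsilon$. Letting $s\to0$ in (6) gives $w\psi(0+)-\varepsilon$.

Thus $\ln(m_B/m_{\mathcal M})\le w\,\omega(\eta)+O_\eta(\sqrt w)$ uniformly in $\varepsilon$, where $\omega(\eta)\to0$ as $\eta\to0$. Letting $T\to\infty$ and then $\eta\to0$ proves Theorem 3.2(2). ∎

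### B.4 Proof of the Classification

The implication $1\Rightarrow2$ is Theorem 3.2. For $3\Rightarrow1$, the identity $e_{a+b}=e_a\otimes e_b$ gives $e_{a+b}\le e_a$. Every $\mathcal F_k$ is then a chain, and Theorem 3.1 applies.

For $2\Rightarrow3$, write $\psi_g=c_g\psi$ and choose members $g_k$ with $0<c_{g_k}\to0$. Fix $c\ge0$. Let $(P_k,Q_k)$ realize the $\lfloor c/c_{g_k}\rfloor$-th tensor power of $g_k$, so that its curve tends to $c\psi$.

Let $\sigma_k$ be the image of $P_k+Q_k$ under $u=p_k/(p_k+q_k)$. These measures on $[0,1]$ satisfy $\int u\,d\sigma_k=\int(1-u)\,d\sigma_k=1$. A subsequence converges weakly to some $\sigma$. Then $(u\sigma,(1-u)\sigma)$ is a pair of probability measures, and

$$
\int u^s(1-u)^{1-s}\,d\sigma=e^{-c\psi(s)} .
$$

Let $e_c$ be its trade-off function. Curves determine trade-off functions, so $e_a\otimes e_b=e_{a+b}$ and $g=e_{c_g}$ for every $g\in\mathcal F$.

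Finally, assume the additional hypotheses and validity at horizon $3$. By Theorem 3.1, $\mathcal F_2$ is a chain. Direct integration gives

$$
4e^{-\psi_h(1/2)}=\int_{\mathbb R}m_h(\varepsilon)e^{-\varepsilon/2}\,d\varepsilon .
$$

Hence comparable trade-off functions with the same value of $\psi(1/2)$ are equal. Each $c$ in the interval $I=\{0\}\cup\{\psi_g(1/2):g\in\mathcal F\}$ thus corresponds to a unique $g_c\in\mathcal F_1$, and $g_a\otimes g_b=g_{a+b}$ whenever $a,b,a+b\in I$. For each $s$, the map $c\mapsto\psi_{g_c}(s)$ is nonnegative and additive on $I$, and is therefore linear. So $\mathcal F$ is collinear. ∎

## Appendix C. Proofs for the Inflation of $\delta$

### C.1 The Upper Bound

For $a\in\mathbb Z_{\ge0}^2$, let $\delta_a$ be the profile of $f^{\otimes a_1}\otimes g^{\otimes a_2}$. Suppose the count vector of every path of $\mathcal M$ lies coordinatewise below some member of a finite set $A$. We claim that $\delta_{\mathcal M}\le\sum_{a\in A}\delta_a$.

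This is clear for the empty interaction. Otherwise, suppose the first guarantee is $f$; the case of $g$ is the same. Every continuation satisfies the hypothesis with the nonempty set $A'=\{a-(1,0):a\in A,\ a_1\ge1\}$. By induction and (3),

$$
\delta_{\mathcal M}(\varepsilon)\le1-\nu_f(\mathbb R)+\sum_{a\in A'}\int\delta_a(\varepsilon-\ell)\,\nu_f(d\ell)\le\sum_{a\in A}\delta_a(\varepsilon).
$$

For each value of $a_1$ that occurs on a path, put into $A$ the occurring count vector with the largest $a_2$. Then $|A|\le T+1$, and $\delta_a\le\delta_B$ for each $a\in A$. This proves Theorem 4.1(1). ∎

### C.2 Steering the Privacy Loss

**Lemma C.1.** *Two moves have deterministic costs in $[c_0,c_1]\subset(0,\infty)$ and random increments $\xi^+,\xi^-$. Suppose that $\pm\mathbb E\xi^\pm\ge\gamma>0$ and $\mathbb Ee^{\vartheta_0|\xi^\pm|}\le C_0$, where $\vartheta_0>0$.*

*Start at $Z_0=0$. Add an independent copy of $\xi^-$ when $Z_t\ge0$, and of $\xi^+$ otherwise. Stop at the first time $\tau$ at which the total cost $W_\tau$ is at least $r>0$. Then $\Pr(|Z_\tau|\le C)\ge1/2$, where $C$ depends only on $c_0,c_1,\gamma,\vartheta_0,C_0$.*

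*Proof.* A second-order Taylor bound gives $\vartheta\in(0,\vartheta_0)$ and $\beta>0$, depending only on these constants, such that $\mathbb Ee^{\mp\vartheta\xi^\pm}\le e^{-\beta}$. Since $e^{|y|}\le e^y+e^{-y}$,

$$
\mathbb E\big[e^{\vartheta|Z_{t+1}|}\mid\text{past}\big]\le e^{-\beta}e^{\vartheta|Z_t|}+C_0\qquad\text{on }\{t<\tau\}.
$$

Therefore $Y_t=\exp\{\vartheta|Z_t|+\beta(W_t-r)/c_1\}$ satisfies

$$
\mathbb E[Y_{t+1}\mid\text{past}]\le Y_t+C_0e^\beta e^{\beta(W_t-r)/c_1}.
$$

The time $\tau$ is bounded. Before it, the values $W_t$ are below $r$ and at least $c_0$ apart. Summing gives

$$
\mathbb Ee^{\vartheta|Z_\tau|}\le\mathbb EY_\tau\le1+\frac{C_0e^\beta}{1-e^{-\beta c_0/c_1}}.
$$

Markov's inequality completes the proof. ∎

### C.3 The Lower Bound

By the Rényi assumption, $\nu_f$ and $\nu_g$ are probability measures. For $h\in\{f,g\}$, the function $\Lambda_h(\lambda)=\ln\int e^{\lambda\ell}\nu_h(d\ell)$ is analytic on $(-1,\lambda_0)$ for some $\lambda_0>0$. It equals $-\psi_h(1+\lambda)$ on $(-1,0)$. On $(0,\lambda_0)$ we have $\Lambda_h>0$, $\Lambda_h'>0$ and $\Lambda_f''>0$.

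By analyticity, $\Lambda_g/\Lambda_f$ is not constant on $(0,\lambda_0)$. Choose $\lambda_*$ there at which $\Lambda_f'/\Lambda_f$ and $\Lambda_g'/\Lambda_g$ differ, and choose $\kappa$ strictly between these two values.

Under the *$\lambda$-tilt*, a step of type $h$ has loss law $e^{\lambda\ell-\Lambda_h(\lambda)}\nu_h(d\ell)$. Call $\Lambda_h(\lambda)$ its *cost*. For a transcript with total loss $L$, the density of $P$ with respect to the tilted law is $\exp\{\text{total cost}-\lambda L\}$.

For a large integer $n$, define

$$
x=n\big(\Lambda_f'(\lambda_*)+\kappa\big),\qquad
A=\lambda_*x-n\Lambda_f(\lambda_*)-n,\qquad
r(\lambda)=\lambda x-A-n\Lambda_f(\lambda).
$$

The function $r(\lambda)/n$ is continuous, independent of $n$, and equal to $1$ at $\lambda_*$. Let $J\subset(0,\lambda_0)$ be a small compact interval around $\lambda_*$ on which it lies in $[1/2,2]$. All constants below are independent of $n$ and uniform over $J$.

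**Step 1: Selecting a tilt.** Put $C_1=(2\max_J\Lambda_f'')^{1/2}$. Since $\min_J\Lambda_f''>0$, there are $\Omega(\sqrt n)$ points $\lambda_j\in J$ for which the windows

$$
I_j=\{\ell:|\ell-n\Lambda_f'(\lambda_j)|\le C_1\sqrt n\}
$$

are disjoint. Run $n$ copies of $f$ and observe their total loss $\ell$. Stop if it lies in no window. By Chebyshev's inequality, $\ell\in I_j$ has probability at least $1/2$ under the $\lambda_j$-tilt.

**Step 2: Steering.** If $\ell\in I_j$, put $\lambda=\lambda_j$ and $k=(x-\ell)/r(\lambda)$. Assign to each further step the increment "loss minus $k$ times cost". Its tilted mean is $\Lambda_h'(\lambda)-k\Lambda_h(\lambda)$.

Taking $J$ small and $n$ large makes $k$ as close to $\kappa$ as required. The two means then have opposite signs and are bounded away from zero. The increments also have uniformly bounded exponential moments. Choose between $f$ and $g$ by the rule of Lemma C.1 until the additional cost $W$ reaches $r(\lambda)$.

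The interaction has $O(n)$ steps, and $0\le W-r(\lambda)=O(1)$. Its total loss is

$$
L=x+Z_\tau+k\big(W-r(\lambda)\big).
$$

Hence, for a constant $C_2$, the event $\mathcal E_j=\{\ell\in I_j,\ |L-x|\le C_2\}$ has probability at least $1/4$ under the $\lambda_j$-tilt. Changing measure gives

$$
P(\mathcal E_j)\ge\tfrac14\exp\{n\Lambda_f(\lambda)+r(\lambda)-\lambda(x+C_2)\}=\Omega(e^{-A}).
$$

Put $\varepsilon=x-C_2-1$, which is positive for large $n$. The events $\mathcal E_j$ are disjoint, so

$$
\delta_{\mathcal M}(\varepsilon)\ge(1-e^{-1})\sum_jP(\mathcal E_j)=\Omega(\sqrt n\,e^{-A}). \tag{7}
$$

**Step 3: The budget.** Fix a path arising from the window $I_j$, and run its steps independently. With $\lambda=\lambda_j$, its profile satisfies

$$
\delta(\varepsilon)\le P(L>\varepsilon)=e^{n\Lambda_f(\lambda)+W-\lambda\varepsilon}\,\mathbb E_\lambda\big[e^{-\lambda(L-\varepsilon)};\,L>\varepsilon\big].
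$$

The prefactor is $O(e^{-A})$. By the Berry–Esseen theorem, the tilted sum of the first $n$ losses gives mass $O(n^{-1/2})$ to each unit interval. Adding independent summands preserves this bound. Summing a geometric series over unit intervals bounds the expectation by $O(n^{-1/2})$.

The path that stops after Step 1 is a prefix of these paths, so its profile is no larger. Let $\delta_B$ be the maximum of all path profiles. Then $\mathcal M$ passes this budget and $\delta_B(\varepsilon)=O(e^{-A}/\sqrt n)$. Moreover, $\delta_B(\varepsilon)>0$ by (7) and Appendix C.1. Comparing with (7) and taking $n=\Theta(T)$ proves Theorem 4.1(2). ∎

### C.4 Standard Mechanisms

All mechanisms in Corollary 4.2 are nondegenerate. For each, $H(s)=\int p^sq^{1-s}$ is finite and analytic on $\mathbb R$. If two of them were collinear, we would have $\ln H_2=c\ln H_1$ on all of $\mathbb R$, for some $c>0$. By Theorems 3.2 and 4.1, it suffices to exclude this.

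For randomized response or Laplace with largest loss $a$,

$$
\ln H(s)=(s-1)a+\ln P(L=a)+o(1)\qquad(s\to\infty).
$$

Collinearity would force equal values of $-a^{-1}\ln P(L=a)$. This quantity is $\ln(1+e^{-a})/a$ for randomized response and $(\ln2)/a$ for Laplace. Both are strictly decreasing in $a$.

For a subsampled Gaussian and a positive integer $k$, the binomial theorem gives

$$
H(k)=\rho^ke^{\mu^2k(k-1)/2}\sum_{j=0}^k\binom kj\Big(\frac{1-\rho}{\rho}\Big)^je^{-\mu^2j(2k-j-1)/2}.
$$

The sum lies between $1$ and $\big(1+\frac{1-\rho}{\rho}e^{-\mu^2(k-1)/2}\big)^k$, so it tends to $1$. Hence $\mu_2^2=c\mu_1^2$ and $\rho_2=\rho_1^c$.

As $s\to-\infty$, $H(s)^{1/s}$ tends to the essential infimum $1-\rho$ of $p/q$. Hence $1-\rho_2=(1-\rho_1)^c$. We may assume $\rho_1<1$. Then $\rho_1^c+(1-\rho_1)^c=1$ forces $c=1$, and the two mechanisms coincide. ∎

## Appendix D. Proof for Tensor Powers of the Budget

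**Mixtures of randomized responses.** Let $\pi$ be a measure on $(0,\infty)$ of mass at most $1$. The mechanism $R_\pi$ draws a level $a$ from $\pi$, independently of the data, and takes $a=0$ with the remaining probability. It releases $a$ and a randomized response bit that is truthful with probability $e^a/(1+e^a)$.

This mechanism is symmetric. Its profile is the average of the randomized response profiles, so enlarging $\pi$ can only increase the profile. We also use the fact that randomized response at level $a$ dominates every $a$-DP mechanism (Kairouz et al., 2015).

**Step 1: The levels.** Fix $T\ge2$ and $n\ge1$, and put $r=\binom T2$. Write integers in base $2nT$, with one digit position for each $t\in[T]$ and one for each pair $(s,t)$ with $s<t$.

For labels $i=(i_{tu})_{u>t}\in[n]^{T-t}$ and $j=(j_{st})_{s<t}\in[n]^{t-1}$, let $x_t(i,j)$ be the positive integer with

- digit $1$ at position $t$;
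- digit $i_{tu}$ at position $(t,u)$, for each $u>t$;
- digit $n-j_{st}$ at position $(s,t)$, for each $s<t$;
- all other digits zero.

Let $X$ be the set of all sums $\sum_{t\in S}x_t(i^t,j^t)$, over subsets $S\subset[T]$ and arbitrary labels. Its elements have digits below $2n$, so adding $T-1$ of them produces no carries. Let $z$ have digit $1$ at every position $t$ and digit $n$ at every pair. We need three properties.

**(a)** *For fixed $j^1,\dots,j^T$, the sum determines $S$ and $(i^t)_{t\in S}$.* The positions $t$ reveal $S$. Subtracting the known contributions of the $j^t$ reveals the labels $i^t$.

**(b)** *If $j^t_{st}=i^s_{st}$ for all $s<t$, then $\sum_{t=1}^Tx_t(i^t,j^t)=z$.* This is immediate from the digits. There are $n^r$ such labelings.

**(c)** *At most $T^Tn^{r-1}$ tuples in $X^{T-1}$ have sum $z$.* The sets $S$ of the entries must partition $[T]$ into $T-1$ labeled, possibly empty parts. There are at most $T^T$ such partitions. Fix one. The digit at $(s,t)$ vanishes in every entry whose part contains neither $s$ nor $t$. If $s$ and $t$ lie in different parts, the entry containing $s$ has at most $n$ choices for this digit, and it determines the other entry's digit. If they lie in the same part, the digit there must be $n$. By the pigeonhole principle, at least one pair lies in the same part.

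**Step 2: The interaction.** Fix $\eta>0$, and let $\theta>0$ be small enough that all measures below have mass at most $1$. At step $t$, set $j^t_{st}=i^s_{st}$ using the labels released earlier. Run $R_{\pi_t}$ with

$$
\pi_t(\{\eta\,x_t(i,j^t)\})=\theta^{x_t(i,j^t)}\qquad\text{for }i\in[n]^{T-t},
$$

and declare its exact trade-off function. Stop if the level is zero. Otherwise, the level reveals $i^t$.

The budget $f_B$ is the trade-off function of $R_\pi$, where $\pi(\{\eta x\})=\theta^x$ for $x\in X\setminus\{0\}$.

**Step 3: The interaction passes the budget.** Along a fixed path, the labels $j^t$ are fixed. Run its mechanisms independently. By (a), their levels sum to a given $\eta x>0$ with probability at most $\theta^x$, and this is possible only for $x\in X$. Conditional on such levels, the product is $\eta x$-DP. Averaging over the levels shows that its profile is at most $\delta_B$.

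**Step 4: Comparison.** Put $\varepsilon=\eta(z-\frac12)$. In the adaptive interaction, each of the $n^r$ labelings in (b) occurs with probability $\theta^z$. Given a labeling, all $T$ bits are truthful with probability at least $2^{-T}$, and the loss is then $\eta z$. Therefore

$$
\delta_{\mathcal M}(\varepsilon)\ge2^{-T}(1-e^{-\eta/2})\,n^r\theta^z. \tag{8}
$$

For $T-1$ independent copies of $R_\pi$, the loss is at most the sum of the levels. A loss above $\varepsilon$ thus requires a tuple in $X^{T-1}$ with sum at least $z$. A tuple with sum $y$ has probability at most $\theta^y$. By (c),

$$
\delta_{f_B^{\otimes(T-1)}}(\varepsilon)\le(1-e^{-\eta/2})\,T^Tn^{r-1}\theta^z+|X|^{T-1}\theta^{z+1}. \tag{9}
$$

Choose $n>K(2T)^T$, then $\eta=\varepsilon_0/\max X$, and finally $\theta$ small enough. The budget is $\varepsilon_0$-DP, and (8) and (9) prove Theorem 4.3(1).

**Step 5: One budget for all horizons.** Carry out the construction successively for $T=2,3,\dots$, and call the resulting budget measures $\pi^{(T)}$. Choose the parameters in the following order:

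1. Take $n_T>9(2T)^T$.
2. Take $\eta_T\ge1$ to be at least $2T$ times every level used earlier.
3. Take $\theta_T$ so small that $|X_T|^{T-1}\theta_T\le1$ and $\pi^{(T)}$ has mass at most $2^{-T}T^{-1}\min\{1,\theta_2^{z_2},\dots,\theta_{T-1}^{z_{T-1}}\}$.

Let the budget be $R_\pi$ with $\pi=\sum_T\pi^{(T)}$. Each interaction still passes it, since $\pi\ge\pi^{(T)}$.

Fix $T$, drop its subscript, and consider $T-1$ copies of $R_\pi$. A draw from a later measure occurs with probability at most $\theta^z$. Draws from earlier measures contribute at most $\eta/2$ in total. In the absence of later draws, a loss above $\varepsilon$ therefore still requires the draws from $\pi^{(T)}$ to sum to at least $\eta z$. Counting the other draws as $0\in X$ and using (c), we obtain

$$
\delta_{f_B^{\otimes(T-1)}}(\varepsilon)\le(T^Tn^{r-1}+2)\,\theta^z\le3T^Tn^{r-1}\theta^z .
$$

Since $1-e^{-\eta/2}>1/3$ and $n>9(2T)^T$, this is smaller than the right side of (8). This proves Theorem 4.3(2). ∎

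## Appendix E. Examples Showing That the Conditions Are Distinct

Fix $0<r<r'$. A polynomial $u=\sum_ju_jz^j$ with nonnegative coefficients defines the pair

$$
P(j)=\frac{u_j(r')^j}{u(r')},\qquad Q(j)=\frac{u_jr^j}{u(r)} .
$$

Its losses lie on the grid $\ell_j=j\ln(r'/r)+\ln(u(r)/u(r'))$. Tensor products correspond to products of polynomials, because the sum of the outputs is a sufficient statistic. We write $\delta_u$ for the profile.

**Example E.1 (Validity without a chain).** Let $r,r'$ be the roots of $\Delta=z^2-15z+1$. If $u-v=\Delta W$, then $u$ and $v$ have the same grid, and $\delta_u-\delta_v$ is affine in $e^\varepsilon$ between grid points.

The value of $\delta_u-\delta_v$ at $\ell_k$ has the sign of the coefficient $W_{k-1}$. To see this, put $F_j=\big((r')^j-(r')^kr^{j-k}\big)_+$. The value is

$$
u(r')^{-1}\sum_iW_i\,(F_i-15F_{i+1}+F_{i+2}),
$$

and the bracket vanishes except at $i=k-1$, where it is positive.

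Put $U=1+z$ and $V=z^2-z-1$. For small $\tau>0$, let $\mathcal F$ consist of the mechanisms given by

$$
b=1+12z+17z^2+8z^3+8z^4,\qquad a=b+\tau\Delta U,\qquad c=a+\tau\Delta(U+\tau V).
$$

All three have five positive coefficients. The sign rule gives $\delta_b\le\delta_a\le\delta_c$.

We also have $\delta_c\le\delta_{b^2}$. Let $[\ell_0,\ell_4]$ be the loss range of $b$, so that $\ell_0<0<\ell_4$. Outside this range, $\delta_c=\delta_b$. On its interior, $\delta_b>\delta_{\mathrm{Id}}$, so (2) gives $\delta_{b^2}>\delta_b$ on $(2\ell_0,2\ell_4)\supset[\ell_0,\ell_4]$. Since $\delta_c\to\delta_b$ uniformly as $\tau\to0$, the claim follows. Consequently,

$$
\delta_{\mathrm{Id}}\le\delta_b\le\delta_a\le\delta_c\le\delta_{b^2}\le\delta_{ab}\le\delta_{a^2},\,\delta_{bc}\le\delta_{ac}\le\delta_{c^2}.
$$

For the only remaining pair,

$$
bc-a^2=\tau^2\Delta\,(bV-\Delta U^2)=\tau^2\Delta\,(8z^6-2).
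$$

On their common grid, $\delta_{bc}-\delta_{a^2}$ is thus negative on $(\ell_0,\ell_2)$, positive on $(\ell_6,\ell_8)$, and zero elsewhere. So $\mathcal F_2$ is not a chain. However, points of opposite sign are more than four grid steps apart, while every element of $D(\mathcal F)$ is at most four grid steps in absolute value. By Theorem 3.1, the filter is valid at horizon $3$.

**Example E.2 (Collinearity without validity).** Let $A=1+2z-2z^2+6z^3+6z^4+4z^5$. Its square and cube have nonnegative coefficients:

$$
\begin{aligned}
A^2&:\ (1,4,0,4,40,8,28,56,84,48,16),\\
A^3&:\ (1,6,6,2,78,108,4,360,444,480,480,888,984,720,288,64).
\end{aligned}
$$

Take $r'=\theta$ and $r=\theta/2$, and let $\mathcal F$ consist of these two mechanisms. Since

$$
e^{-\psi_u(s)}=\frac{u\big((r')^sr^{1-s}\big)}{u(r')^s\,u(r)^{1-s}},
$$

their curves are in the ratio $2:3$, so $\mathcal F$ is collinear. As $\theta\to0$,

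$$
\delta_u(\ln\tfrac32)=\tfrac14u_1\theta+O(\theta^2),\qquad
\delta_u(\ln6)=\tfrac14u_3\theta^3+O(\theta^4).
$$

For small $\theta$, the difference $\delta_{A^3}-\delta_{A^2}$ is therefore positive at $\ln\frac32$ and negative at $\ln6$. These points differ by $\ln4\in D(\mathcal F)$. By Theorem 3.1, the filter is invalid at horizon $2$.
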